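# One bit per step: The sign of a baseline perturbation controls natural policy gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Two baselines placed symmetrically around the minimum-variance baseline give gradient estimates with the same mean and variance, yet they can produce different learning dynamics. We ask what can be achieved by choosing between the two afresh at each step. For on-policy natural policy gradient with any constant stepsize, this choice gives complete control once the perturbation exceeds the range of the rewards. It can make the agent follow any sequence of target actions for $T$ steps with $O(\log T)$ expected mistakes per change of target, and this order is optimal. Consequently, a baseline with two values suffices for efficient exploration. In episodic MDPs it yields regret whose leading term is minimax optimal up to logarithms, with no coverage assumption and no other change to the update. Vanilla policy gradient, in contrast, needs exponentially many episodes on a combination lock, however its bounded baselines are chosen.

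## 1 Introduction

In a $K$-armed bandit, a policy gradient agent draws an arm from its policy, observes a reward, subtracts a *baseline*, and updates its parameters. A baseline fixed before the arm is drawn leaves the expected update unchanged, so it is traditionally chosen to reduce variance (Williams, 1992; Greensmith et al., 2004).

Chung et al. (2021) showed that variance does not capture its whole effect. They compared $b^*-\epsilon$ with $b^*+\epsilon$, where $b^*$ minimizes the variance. The two give equal variances. Nevertheless, the first is *committal* and can trap natural policy gradient (NPG) on a poor arm, while the second is *non-committal*. Mei et al. (2021) quantified this through the committal rate. Mei et al. (2022) then proved that NPG with the value baseline converges almost surely. With noisy rewards, their stepsize depends on the true mean rewards. In MDPs, they require exact action values and an initial distribution covering every state.

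Chung et al. keep the sign of the perturbation fixed throughout a run. The equality of variances, however, holds separately at every step, so it survives any rule for changing the sign. *Which behaviours can such a rule produce?* The answer measures how much of the optimization process is left undetermined by the mean and variance of its updates.

### Contributions

We show that **the signs alone can steer NPG along any sequence of target arms**, for any stepsize and any rewards in $[0,1]$, provided $\epsilon>1$ (Theorem 1). The threshold $1$ cannot be lowered, and the logarithmic cost of a change of target cannot be improved (Proposition 1).

We deduce that **a baseline can supply all the exploration an MDP requires**. With sampled returns, a constant stepsize and baselines in $\{-1,2\}$, on-policy NPG attains regret $\tilde O(\sqrt{SKT})$ on $S$ states, up to an additive term polylogarithmic in $T$ (Theorem 2). We know of no earlier polynomial guarantee for this update with sampled returns and a single start state.

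Finally, we prove that **vanilla policy gradient has no such property**. On a combination lock it takes exponential time under every bounded adaptive baseline, even one that knows the combination (Theorem 3).

## 2 Baselines, signs & variance

Let $K\ge2$, $\theta_1=0$ and $\pi_t=\mathrm{softmax}(\theta_t)$. At step $t$, a baseline $b_t$ is chosen, an arm $a_t\sim\pi_t$ is drawn, and a reward $G_t\in[0,1]$ is observed. The reward may depend in any way on $a_t$ and the past. NPG changes only the logit of the drawn arm:

$$\theta_{t+1}(a_t)=\theta_t(a_t)+\alpha\,\frac{G_t-b_t}{\pi_t(a_t)}.\tag{1}$$

We study baselines $b_t=\bar b_t\pm\epsilon$, where the *centre* $\bar b_t\in[0,1]$ and the sign are determined before the draw.

Up to a common shift of the logits, (1) follows the minimum-norm natural gradient estimate $\hat g=(G-b)(e_a-\mathbf 1/K)/\pi(a)$. Its mean does not depend on $b$, and

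$$\mathbb E\|\hat g\|^2=\Big(1-\frac1K\Big)\sum_a\frac{\mathbb E[(G-b)^2\mid a]}{\pi(a)}.$$

This quadratic in $b$ is minimized at $b^*$, the average of the mean rewards with weights proportional to $1/\pi(a)$. Thus $b^*\in[0,1]$. With centre $b^*$, all sign rules have the same mean $\mathbb E\hat g$ and variance $\mathbb E\|\hat g-\mathbb E\hat g\|^2$ at every parameter value. Our upper bounds hold for arbitrary centres, including $b^*$, the value function and the constant $1/2$.

Put
$$\lambda=\alpha(\epsilon-1),\qquad \Lambda=\alpha(\epsilon+1).$$
When $\epsilon>1$, the drawn logit moves by an amount between $\lambda/\pi_t(a_t)$ and $\Lambda/\pi_t(a_t)$. It moves upwards under $\bar b_t-\epsilon$ and downwards under $\bar b_t+\epsilon$. We call these *up* and *down* steps. A sign rule picks the direction without knowing which logit will move.

The *leader* $\ell$ is the arm with the largest logit. Its *margin* is $x=\log\frac{\pi(\ell)}{1-\pi(\ell)}$.

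## 3 Steering natural policy gradient to arbitrary arms

Before each draw, a target arm $j_t$ is announced, possibly depending on the past. We want $a_t=j_t$ as often as possible. Let $M=\#\{t<T:j_{t+1}\ne j_t\}$.

### 3.1 The idea with two arms

When the margin is large, the leader is nearly always drawn, so the sign determines whether $x$ rises or falls. To *regulate at level $z$* means to take a down step if $x>z$ and an up step otherwise.

To keep the leader, we regulate at a level of order $\log T$, where the other arm is unlikely ever to be drawn. To replace the leader, we regulate at a lower level $\log v$. The other arm is then drawn after about $v$ steps. With constant probability this happens on an up step, and its logit jumps by order $v$, far past the leader. Otherwise its logit falls, and we lower the leader and try again.

This is compatible with an unchanged mean. At large margins, the controlled movement is balanced in expectation by enormous jumps that are too improbable to occur within $T$ steps. A gambler's doubling strategy works in a similar way.

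### 3.2 Any number of arms

More arms create a difficulty. To reach a target with a low logit, every arm above it must be lowered. An improbable arm drawn along the way moves by order $1/\pi(a)$, so its expected displacement per step is comparable to the progress being made. The spread of the logits could then be multiplied at each change of target. We avoid this by spending long periods at a low margin only when the runner-up is well separated from the remaining arms.

Let
$$u=c_1KL,\qquad v=c_2K^4L,\qquad L=c_3\log(KT),$$
where $c_1,c_2,c_3$ depend only on $\alpha$ and $\epsilon$. The **steering rule** has three modes.

1. *Start-up.* Take up steps until $x>L$.
2. *Hold.* While the leader is the current target, regulate at level $L+2\Lambda$.
3. *Pursuit.* When the current target $g$ is not the leader, run rounds until $g$ becomes the leader, ignoring changes of target meanwhile. Then return to mode 2.

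A *round* regulates at a fixed level until an arm other than the leader is drawn. It is *long*, with level $\log v$, if $K=2$ or the second largest logit exceeds the third by more than $L$. Otherwise it is *short*, with level $\log u$.

**Theorem 1.** *Let $\alpha>0$ and $\epsilon>1$. There is $C=C(\alpha,\epsilon)$ such that, for all centres, rewards and targets, the steering rule satisfies*
$$\mathbb E\,\#\{t\le T:a_t\neq j_t\}\le C\,K^6\,(1+\mathbb EM)\log(KT).$$

All proofs are in the appendix. Taking the centre to be $b^*$ and the target constant gives $K$ algorithms whose updates have identical means and variances. The $j$-th plays arm $j$ on all but $O(\log T)$ steps in expectation, whether that arm is the best or the worst.

### 3.3 The threshold and the logarithm are necessary

**Proposition 1.** *Consider two arms with deterministic rewards $1$ and $0$, and centre $b^*$. The following hold with positive constants $c,n_0$ depending only on $\alpha,\epsilon$.*

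*(i) If $0\le\epsilon<1$, every sign rule misses the constant target "worse arm" at least $c(T-n_0)$ times in expectation.*

*(ii) Let $\epsilon>1$ and $T=2nk$, with $n\ge n_0$ even. There is a random target sequence with $M\le2k$ that every sign rule misses at least $ck\log n$ times in expectation.*

Chung et al. found a transition at $|\epsilon|=1$ in this bandit for fixed signs. The same value marks the point at which NPG becomes controllable.

## 4 Exploration in multi-step MDPs

Consider an episodic MDP with $K$ actions and $S$ states in total, divided into $H$ layers. Each episode starts at $s_1$. Taking $a$ in $s$ produces a random pair $(r,s')$, where $s'$ is in the next layer or is terminal. Rewards are nonnegative, and their sum from any state under any policy is at most $1$ almost surely.

We use the NPG estimator of Chung et al. with $\theta_1=0$. After episode $t$, each visited pair is updated by
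$$\theta_{t+1}(s,a)=\theta_t(s,a)+\alpha\,\frac{G_t(s)-b_t(s)}{\pi_t(a\mid s)},\qquad b_t(s)=\bar b_t(s)\pm\epsilon.\tag{2}$$
Here $G_t(s)$ is the observed return from $s$ onwards, and the baselines are fixed before the episode. Theorem 2 also holds with the exact action values used in their experiments.

Let $d^\pi(s)$ be the probability of visiting $s$. Up to shifts within each state, the mean of (2) is $\alpha d^\pi(s)Q^\pi(s,a)$, whatever the baselines. With these shifts removed, the second moment is a sum over states of the quadratics from Section 2. With minimum-variance centres, all $2^S$ sign patterns therefore have the same variance.

### 4.1 Regret guarantees with two baseline values

We run a copy of the steering rule at each state. Its targets are the greedy actions of an optimistic planner, which is recomputed only when a visit count doubles. The planner influences (2) only through the signs.

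**Theorem 2.** *Let $\alpha>0$, $\epsilon>1$ and $\iota=\log(5S^2KT^2)$. There is a sign rule, using no prior knowledge of the rewards or transition probabilities, such that for all centres in $[0,1]$,*
$$\mathbb E\sum_{t=1}^T\big(V^*(s_1)-V^{\pi_t}(s_1)\big)\le C_0\,\iota\sqrt{SKT}+C\,S^2K(H+K^6)\,\iota^2 .$$
*The constant $C_0$ is absolute, and $C$ depends only on $\alpha$ and $\epsilon$.*

Centre $1/2$ and $\epsilon=3/2$ give baselines in $\{-1,2\}$. Under their mild conditions on the dimensions, the lower bound of Domingues et al. (2021) is $\Omega(\sqrt{SKT})$ in our normalization. The leading term is thus optimal up to a logarithm, and it does not depend on the stepsize.

### 4.2 Fixed baselines and vanilla gradients do not explore

The *combination lock* has states $s_1,\dots,s_H$ and two actions. In each state, one action is correct and advances the agent, while the other ends the episode. The only nonzero reward is $1$, for the correct action at $s_H$.

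Following the mean of (2) takes exponential time here. While every correct action has probability in $[1/2,3/4]$, each logit difference grows by at most $2\alpha(3/4)^H$ per update. By Theorem 2, the sampled update with suitable signs succeeds in most of its first $T$ episodes, in expectation, for some $T=\tilde O(H^3)$. This gain requires adaptive baselines, and it is unavailable to the vanilla gradient.

**Theorem 3.** *Run $T$ episodes on the combination lock, starting from the uniform policy and using observed returns.*

*(i) If the numbers $b_t(s)$ are fixed in advance, update (2) obtains any reward with probability at most $T2^{-H}$.*

*(ii) Consider vanilla policy gradient, which adds $\alpha(G_t(s)-b_t(s))\nabla_\theta\log\pi_t(a\mid s)$ for each visited pair. Let the baselines depend arbitrarily on the past and on the MDP, subject to $\alpha|b_t(s)|\le H/512$. If $H$ exceeds an absolute constant and $T\le e^{H/64}$, the probability of obtaining any reward is at most $1/4$.*

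It is well known that gradients can be exponentially small on such chains (Kakade and Langford, 2002; Agarwal et al., 2021). Theorem 2 shows that a small expected update does not by itself imply slow learning. Part (ii) therefore needs an argument about the noise, which we obtain from a product of martingales.

### 4.3 Other routes to exploration

Policy optimization methods with exploration guarantees usually put bonuses into the update or collect data from a policy cover (Cai et al., 2020; Shani et al., 2020; Agarwal et al., 2020). The nearly minimax analysis of NPG by Barua and Khodadadian (2026) queries transitions at every state-action pair. A shifted baseline can also help by changing the expected update, as with the alternate estimator of Garg et al. (2022) or with off-policy data (Cao et al., 2026). In Theorem 2, the data are on-policy and the expected update is unaffected.

Our planner and its statistical analysis adapt Azar et al. (2017) and Zhang et al. (2021). The new ingredient is that a baseline can carry out the planner's decisions at negligible cost. In spirit, this resembles the emulation of general learning algorithms by stochastic gradient descent (Abbe and Sandon, 2020), which is achieved by designing the network.

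## 5 Conclusion

For on-policy NPG, the mean and variance of the update can leave the outcome of learning entirely open. Choosing between two baselines of equal variance is enough to make the agent follow the worst policy, or to make it explore at the minimax rate.

These results describe what a baseline can do, and the rule is not intended as a practical algorithm. It uses a tabular policy, a known $T$ and, in MDPs, a planner. We have not optimized the power of $K$, and the constant $C$ deteriorates as $\alpha\to0$ or $\epsilon\to1$. It remains open whether a learned critic can produce comparable exploration through its errors.

# Appendix

## Organization of the appendix

Appendix A proves Theorem 1, and Appendix B deduces Theorem 2. Appendix C contains the lower bounds, Proposition 1 and Theorem 3.

## A Steering theory

### A.1 Conventions

The letters $c,C$ denote positive constants depending only on $\alpha,\epsilon$. In Lemmas 1–3, and in Lemma 4 until $c_2$ is chosen, they do not depend on $c_2$ or $c_3$.

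We first choose $c_1$ so large that $\lambda e^{-2\Lambda}u\ge KL$, $u\ge L$, and $u$ exceeds the constants required below. We choose $c_2\ge c_1$ in Lemma 4. Finally, we choose $c_3$ so that, for all $K\ge2$ and $T\ge1$,
$$L\ge1,\qquad e^{-L}\le\frac1{KT^2},\qquad \log v+2\Lambda\le L.$$

Call a draw *rare* if $\pi_t(a_t)<e^{-L}$. The first $T$ steps contain a rare draw with probability at most $1/T$. When $x>L$, every draw of a non-leader is rare.

For the analysis, we stop at the first rare draw after the start-up, without applying its update. Otherwise we stop at time $T$, after completing any start-up or round in progress with dummy rewards and centres. There are thus at most $T$ rounds.

The update following a non-rare draw of a non-leader is a *jump*. Its absolute size is $J$. We set $J=0$ for a round ending in a rare draw.

List the non-leaders' logits as $y_1\ge\dots\ge y_{K-1}$. The *pack* is the longest initial segment whose consecutive gaps are at most $L$. A round is long exactly when the pack has one member. Let $\rho=\max_a\theta(a)-\min_a\theta(a)$.

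### A.2 Start-up and individual rounds

**Lemma 1.** *The start-up has expected length at most $CL$. At its end, $\mathbb E\rho\le CKL$.*

*Proof.* After an up step on an arm of probability $p$, that arm has odds at least $pe^{\lambda/p}\ge\lambda$. Each further draw of it multiplies its odds by at least $e^\lambda$. It is therefore drawn repeatedly until the start-up ends with probability at least
$$\prod_{k\ge0}(1+\lambda^{-1}e^{-k\lambda})^{-1}>0,$$
and this takes at most $CL$ steps. The bound holds from every configuration, which proves the first claim. Each step increases $\rho$ by at most $\sum_a\pi(a)\Lambda/\pi(a)=K\Lambda$ in conditional expectation, which proves the second. ∎

**Lemma 2.** *After the start-up, the following hold.*

*(a) We always have $x\ge\log u-2\Lambda>0$, and $x>L$ during holds.*

*(b) Every jump has $J>KL$ and is made by a member of the pack.*

*(c) A down jump lowers one entry of the list $(y_i)$ by $J$. An up jump makes the drawn arm the leader with margin greater than $L$, and raises one entry of the list by at most $L$. Nothing else changes the list or the leader.*

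*Proof.* We argue by induction on time. While $x>0$, drawing the leader changes $x$ by an amount in $[\lambda,2\Lambda]$. A down step at level $z$ therefore leaves $x>z-2\Lambda$, which preserves (a).

A jump has $J>\lambda e^x\ge\lambda e^{-2\Lambda}u\ge KL$. Its arm satisfies $\pi(a)\ge e^{-L}$, so $\theta(a)\ge\theta(\ell)-L>y_1-L$, and $a$ is in the pack.

A down jump increases $x$. An up jump takes the log-odds of $a$ from above $-L$ to above $KL-L\ge L$. The old leader then replaces $a$ in the list, at a value larger by at most $L$. Every hold begins after the start-up or an up jump, so it begins with $x>L$. ∎

Call a step of a round *active* if $x\le L$. The numbers $q_a=\pi(a)/(1-\pi(\ell))$, for $a\ne\ell$, are constant during a round. Put $\bar J=4\Lambda e^{2\Lambda}v$.

**Lemma 3.** *Condition on the past at the start of a round with level $z$.*

*(a) The round ends almost surely and has at most $Ce^z$ active steps in expectation.*

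*(b) It ends with arm $a$ with probability $q_a$. For either direction, it ends with arm $a$ on a step of that direction with probability at least $cq_a$.*

*(c) In a short round, $\mathbb EJ\le CKu$. In a long round,*
$$\mathbb EJ\le Cv,\qquad \mathbb E[J\mathbf 1\{J>\bar J\}]\le CL,$$
*and every down jump has $J\ge\lambda v$.*

*Proof.* Let $B=(z-2\Lambda,z+2\Lambda]\subset(0,L]$. As long as the round lasts, $x$ moves monotonically towards $B$ by at least $\lambda$ per step, enters $B$, and stays there. At most $L/\lambda+1$ active steps precede entry.

Each step ends the round with conditional probability $1/(1+e^x)$. In $B$, this lies between
$$p_-=(1+e^{z+2\Lambda})^{-1}\quad\text{and}\quad p_+=(1+e^{z-2\Lambda})^{-1}.$$
Since $e^z\ge L$, this proves (a).

The values of $x$ before entry are $\lambda$-separated and at least $\log u-2\Lambda$. The round therefore ends before entry with probability at most $e^{2\Lambda}/(u(1-e^{-\lambda}))\le1/2$.

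Given entry, let $N$ be the number of steps taken in $B$, so that $\mathbb EN\ge1/p_+$. In $B$, neither direction is used more than $k_0=\lceil2\Lambda/\lambda\rceil$ times in a row. Each is thus used at least $N/(k_0+1)-1$ times. Summing the conditional probabilities of ending over these steps, the round ends in a prescribed direction with probability at least
$$p_-\Big(\frac{1}{p_+(k_0+1)}-1\Big)\ge\frac{e^{-4\Lambda}}{k_0+1}-\frac1u\ge c.$$
At every step, arm $a$ accounts for the fraction $q_a$ of the probability of ending. This proves (b).

At each step, a non-leader with $\pi(a)\ge e^{-L}$ contributes at most $\Lambda$ to $\mathbb EJ$. Such arms exist only at active steps. There are at most $K$ of them, and at most one in a long round. With (a), this gives both bounds on $\mathbb EJ$.

In a long round, that one arm has $q_a\ge(1+Ke^{-L})^{-1}\ge1/2$. Any jump made while $x\in B$ then has size at most $2\Lambda/p_-\le\bar J$. Larger jumps can occur only during the at most $CL$ active steps before entry. Finally, a down jump requires $x>\log v$, so $J\ge\lambda v$. ∎

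### A.3 Counting rounds

Let $m=1+\mathbb EM$, and let $N_{\rm short}$ and $N_{\rm long}$ count the two kinds of rounds. Consecutive pursuits have different goals, each equal to the target at the time the pursuit began. There are therefore at most $M+1$ pursuits.

**Lemma 4.** *If $c_2$ is large enough, then $\mathbb EN_{\rm long}\le CK^2m$ and $\mathbb EN_{\rm short}\le CK^3m$.*

*Proof.* Call a long round *narrow* if $y_1-y_{K-1}\le\bar J$ at its start, and *wide* otherwise.

**Short rounds.** Suppose the pack has $k\ge2$ members. Its width is at most $(K-2)L$, so a down jump lands more than $L$ below $y_k$. The new pack has at most $k-1$ members. An up jump leaves $k$ entries at or above the old $y_k$ and all others more than $L$ below it, so the pack does not grow.

Each maximal sequence of consecutive short rounds therefore contains at most $K-2$ down jumps. At most one round ends in a rare draw. Lemma 3(b) now gives
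$$\mathbb EN_{\rm short}\le CK(1+\mathbb EN_{\rm long}).\tag{3}$$

**Narrow rounds.** Let $N_g$ count the rounds ending with a draw of the current goal $g$. If this draw occurs on an up step, it ends the pursuit or stops the process. By Lemma 3(b), $\mathbb EN_g\le Cm$.

Cut the sequence of rounds after each draw of $g$. This gives at most $N_g+1$ stretches, each contained in one pursuit. Until the last update of a stretch, $\theta(g)$ is constant. On a stretch, define
$$\Gamma=\sum_{a\ne\ell,g}\min\big\{(\theta(a)-\theta(g)+\lambda v)^+,\ \bar J+\lambda v\big\}\in[0,CKv].$$

Consider any round other than the last of its stretch. An up jump increases $\Gamma$ by at most $L$, and a down jump does not increase it. In a narrow round, the jumping arm has logit $y_1$, so $0\le\theta(a)-\theta(g)\le\bar J$. A down jump then decreases $\Gamma$ by at least $\lambda v$.

The number of narrow rounds ending on a down step is consequently at most
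$$CK(N_g+1)+\frac{L}{\lambda v}(N_{\rm short}+N_{\rm long}).$$
By Lemma 3(b) and (3),
$$\mathbb EN_{\rm narrow}\le CKm+\frac{CKL}{v}(1+\mathbb EN_{\rm long}).\tag{4}$$

**Wide rounds.** Let $\Psi=\sum_i(y_i-y_{K-1})\ge0$, which does not depend on the target. By Lemma 1, its expectation after the start-up is at most $CK^2L$.

An up jump increases $\Psi$ by at most $L$. A down jump changes it by $-J+(K-1)F$, where $F\le J$ is the decrease of the smallest logit. In a wide round, $F=0$ unless $J>\bar J$. Summing over all rounds and using Lemma 3 gives
$$\lambda v\,(c\,\mathbb EN_{\rm wide}-1)\le CK^2L+CK^2u\,\mathbb EN_{\rm short}+CKv\,\mathbb EN_{\rm narrow}+CKL\,\mathbb EN_{\rm wide}.\tag{5}$$
The $-1$ accounts for a possible rare draw.

**Combining the bounds.** Divide (5) by $v$, substitute (3) and (4), and add the narrow rounds. Since $u=c_1KL$,
$$\mathbb EN_{\rm long}\le CK^2m+\frac{CK^4L}{v}(1+\mathbb EN_{\rm long}).$$
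The last coefficient is $C/c_2$. Choose $c_2\ge2C$ and rearrange, which is valid because $N_{\rm long}\le T$. The bound on short rounds follows from (3). ∎

### A.4 Proof of Theorem 1

Unless a rare draw occurs, every hold step draws the target. The expected number of mistakes is therefore at most $1$ plus the expected total length of the start-up and the rounds.

The start-up contributes $CL$. By Lemmas 3 and 4, active steps contribute at most $C(uK^3+vK^2)m\le CK^6Lm$.

To count the inactive steps of rounds, we follow the spread $\rho\ge0$.

- Apart from at most one rare draw, each inactive step lowers the leader and reduces $\rho$ by at least $\lambda$.
- Once a round becomes active it remains so, with $x\in(0,L]$. Its active draws of the leader thus increase $\rho$ by at most $L$ in total.
- A jump increases $\rho$ by at most $J$.
- A hold starts with $x>L$ and ends with $x$ at most the larger of its starting value and $L+4\Lambda$. It increases $\rho$ by at most $4\Lambda$, and there are at most $M+2$ holds.

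The expected number of inactive steps is hence at most
$$C\big(KL+Ku\,\mathbb EN_{\rm short}+v\,\mathbb EN_{\rm long}+m\big)\le CK^6Lm.$$
Since $L=c_3\log(KT)$, the theorem follows. ∎

## B MDP theory

### B.1 The sign rule

Before an episode, let $N(s,a)$ be the number of earlier visits to $(s,a)$. If $N\ge1$, let $n$ be the largest power of two not exceeding $N$, and put $w=\iota/n$. Write $\hat{\mathbb E}$ and $\widehat{\rm sd}$ for the mean and standard deviation under the empirical law of the first $n$ samples $(r,s')$.

Set $V=0$ at the terminal state. Working backwards through the layers, define $Y=r+V(s')$ and
$$Q(s,a)=\min\{1,\ \hat{\mathbb E}Y+\sqrt{2w}\,\widehat{\rm sd}(Y)+5w\},\qquad V(s)=\max_aQ(s,a).$$
If $N=0$, set $Q=1$ and $w=\iota$. The target $j_t(s)$ is the first maximizing action. Each state runs the steering rule with horizon $T$, advancing one step per visit.

Targets change only when some $n$ changes, so at most $SK(1+\log_2T)$ times. At each visit to $s$, the action has conditional law $\pi_t(\cdot\mid s)$, and the return lies in $[0,1]$ and is known before the next visit. Theorem 1 thus applies to the visits to $s$, padded with dummy steps to length $T$. Summing over states,
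$$\mathbb E\sum_{t,h}\mathbf 1\{a_{t,h}\ne j_t(s_{t,h})\}\le CS^2K^7\iota^2.\tag{6}$$

### B.2 Optimism

We use two facts about $n$ i.i.d. variables in $[0,1]$ with standard deviation $\sigma$. In each, either one-sided bound fails with probability at most $e^{-\iota}$.

- The sample mean is within $\sigma\sqrt{2\iota/n}+\iota/(3n)$ of the mean (Bennett's inequality).
- For $n\ge2$, the square root of the unbiased sample variance is within $\sqrt{2\iota/(n-1)}$ of $\sigma$ (Maurer and Pontil, 2009, Theorem 10).

The second implies $|\widehat{\rm sd}-\sigma|\le\sqrt{2w}+1/(2n)\le2\sqrt w$. This last bound is trivial for $n=1$.

Let $Y^*=r+V^*(s')\in[0,1]$, with standard deviation $\sigma(s,a)$. By a union bound, with probability at least $1-1/T$, the following hold for all $(s,a)$, all $n\le T$ and all nonterminal $s'$:
$$|\hat{\mathbb E}Y^*-Q^*(s,a)|\le\sigma\sqrt{2w}+w,\qquad|\widehat{\rm sd}(Y^*)-\sigma|\le2\sqrt w,\tag{7}$$
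$$\hat P(s'\mid s,a)\le(1+1/H)P(s'\mid s,a)+Hw.\tag{8}$$
For (8), we applied Bennett's inequality to an indicator and used $\sqrt{2Pw}\le P/H+Hw/2$.

**Lemma 5.** *Suppose (7) and (8) hold for the samples in use. Then $D=V-V^*\ge0$, and*
$$Q(s,a)-Q^*(s,a)\le(1+1/H)^2\,\mathbb E[D(s')\mid s,a]+\beta(s,a),$$
*where $\beta=2\sigma\sqrt{2w}+12SHw$.*

*Proof.* We use backward induction. Unvisited pairs are immediate. For a visited pair, $Y-Y^*=D(s')\in[0,1]$, so
$$|\widehat{\rm sd}(Y)-\widehat{\rm sd}(Y^*)|\le(\hat{\mathbb E}D)^{1/2}.$$
Using (7) and $(2w\hat{\mathbb E}D)^{1/2}\le\hat{\mathbb E}D+w/2$,
$$Q^*\le\hat{\mathbb E}Y^*+\sqrt{2w}\,\widehat{\rm sd}(Y^*)+4w\le\hat{\mathbb E}Y+\sqrt{2w}\,\widehat{\rm sd}(Y)+5w.$$
Since $Q^*\le1$, we get $Q^*\le Q$.

Using instead $(2w\hat{\mathbb E}D)^{1/2}\le\hat{\mathbb E}D/H+Hw/2$ gives
$$Q-Q^*\le(1+1/H)\hat{\mathbb E}D+2\sigma\sqrt{2w}+10Hw.$$
Finally, (8) gives $\hat{\mathbb E}D\le(1+1/H)\mathbb E[D(s')\mid s,a]+SHw$. ∎

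### B.3 Proof of Theorem 2

Fix an episode for which Lemma 5 applies, and let $U=V-V^{\pi_t}=D+(V^*-V^{\pi_t})$. Both summands are nonnegative. Since $V(s)-Q(s,a)\le\mathbf 1\{a\ne j_t(s)\}$,
$$U(s)\le\sum_a\pi_t(a\mid s)\Big(\mathbf 1\{a\ne j_t(s)\}+\beta(s,a)+(1+1/H)^2\,\mathbb E[U(s')\mid s,a]\Big).$$
The regret of the episode is at most $U(s_1)$. We unroll the inequality using $(1+1/H)^{2H}\le e^2$, and add the contribution of the failure event. The total expected regret is at most
$$1+e^2\,\mathbb E\sum_{t,h}\Big(\mathbf 1\{a_{t,h}\ne j_t(s_{t,h})\}+2\sigma_{t,h}\sqrt{2w_{t,h}}+12SHw_{t,h}\Big),\tag{9}$$
where subscripts indicate evaluation at the visited pair.

Each pair is visited at most once per episode, and $n\ge N/2$. Hence
$$\sum_{t,h}w_{t,h}\le SK\iota\Big(1+\sum_{N=1}^T\frac2N\Big)\le 4SK\iota^2.$$

To bound the variances, fix an episode and let $X_h$ be the reward collected before step $h$ plus $V^*(s_h)$, frozen after termination. This is the conditional expected total reward when play continues optimally, so $X_h\in[0,1]$. Given the history through $a_h$, the variable $X_{h+1}$ has mean at most $X_h$ and variance $\sigma^2(s_h,a_h)$. Therefore
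$$\mathbb E(1-X_{h+1})^2\ge\mathbb E(1-X_h)^2+\mathbb E\sigma^2(s_h,a_h).$$
Telescoping gives $\mathbb E\sum_h\sigma_{t,h}^2\le1$. By Cauchy–Schwarz,
$$\mathbb E\sum_{t,h}\sigma_{t,h}\sqrt{w_{t,h}}\le2\iota\sqrt{SKT}.$$
Substituting these bounds and (6) into (9) proves the theorem. ∎

## C Lower bounds

### C.1 Proof of Proposition 1

Let arm 1 be the better arm, $p=\pi(1)$ and $x=\theta(1)-\theta(2)$. Here $b^*=1-p$.

**(i)** Under the baseline $b^*+\eta$, with $\eta=\pm\epsilon$, drawing arm 1 adds $\alpha(1-\eta/p)$ to $x$. Drawing arm 2 adds $\alpha(1+\eta/(1-p))$. One of these increments is at least $\alpha$.

While $1/2\le p<(1+\epsilon)/2$, each outcome has probability at least $(1-\epsilon)/2$. With probability bounded below, $p$ therefore reaches at least $(1+\epsilon)/2$ within a bounded number $n_0$ of steps.

From then on, each consecutive draw of arm 1 adds at least $\delta=\alpha(1-\epsilon)/(1+\epsilon)$, under either sign. As in the infinite-product argument of Chung et al., arm 1 is drawn forever with probability at least $\prod_{i\ge0}(1+e^{-i\delta})^{-1}>0$.

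**(ii)** Divide time into $k$ blocks of length $2n$. In each block, choose an independent $\tau$ uniformly from $\{1,\dots,n\}$. The target is arm 1 before step $\tau$ of the block and arm 2 from then on.

Fix a block. Let $f_t$ be the expectation of $\pi_t(2)$ at its $t$-th step, in a run where the target stays at arm 1 throughout the block. If $\sum_{t\le n/2}f_t\ge\sqrt n/4$, the expected number of mistakes before $\tau$ is at least $\sqrt n/8$.

Otherwise, Markov's inequality gives
$$\mathbb P\big(\tau\le n/2,\ \pi_\tau(2)>n^{-1/2}\big)\le n^{-1/2}\sum_{t\le n/2}f_t\le\tfrac14.$$
With probability at least $1/4$, we thus have $x\ge\frac12\log n-\log2$ at time $\tau$.

While $x\ge0$, a draw of arm 1 lowers $x$ by at most $2\Lambda$. During the next $n'=\lfloor\log n/(8\Lambda)\rfloor$ steps, we therefore have $\pi(2)\le2n^{-1/4}$ until arm 2 is drawn. For large $n$, all $n'$ steps are mistakes with conditional probability at least $1/2$. In either case, the block costs at least $c\log n$ in expectation. ∎

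### C.2 Proof of Theorem 3

Until the first success, all observed returns are zero. We may therefore set every reward to zero and bound the probability that some episode takes $H$ correct actions.

**(i)** Use independent randomness for the draws at different states. Which episodes reach $s_h$ is determined by the randomness at earlier states. Conditional on it, the process at $s_h$ is symmetric under exchanging the two actions. Each episode thus passes $s_h$ with half the probability that it reaches $s_h$. It succeeds with probability $2^{-H}$, and a union bound finishes the proof.

**(ii)** Let $x_h$ be the logit of the correct action at $s_h$ minus that of the other action, and let $p_h=(1+e^{-x_h})^{-1}$. Apply each update immediately after its draw. This does not change the process, since returns are zero and no state repeats within an episode.

A draw at $s_h$ changes only $x_h$, by
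$$\delta=-2\alpha b_t(s_h)(\mathbf 1\{\text{correct}\}-p_h).$$
With $\kappa=H/256$, we have $|\delta|\le\kappa$. Conditionally on the past, $\mathbb E\delta=0$ and $\mathbb E\delta^2\le\kappa^2p_h(1-p_h)$.

*No coordinate becomes very negative.* By Jensen's inequality and Taylor's theorem,
$$1\le\mathbb Ee^{-\delta}\le1+e^{2\kappa}p_h(1-p_h).$$
Since $e^{-x_h}p_h(1-p_h)\le1$, the process $e^{-x_h}$ is a submartingale with final mean at most $1+Te^{2\kappa}$. Put $R=H/32$. By Doob's maximal inequality, some coordinate falls below $-R$ with probability at most
$$H(1+Te^{2\kappa})e^{-R}\le2He^{-H/128}.$$
Stop the process if this happens. All coordinates then remain above $-2R$.

*Many coordinates are unlikely to be large together.* Only one coordinate changes at a time, so
$$Z=\prod_{h=1}^H\Big(1+\frac{x_h}{4R}\Big)$$
is a nonnegative martingale starting at $1$. It reaches $e^2$ with probability at most $e^{-2}$.

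Suppose an episode starts before the stopping time with $\prod_hp_h\ge e^{-H/16}$. Then $\sum_h\log(1+e^{-x_h})\le H/16$. This gives $\sum_h\max\{-x_h,0\}\le H/16$. Since $\log(1+e^{-1})>1/4$, it also shows that at least $3H/4$ coordinates satisfy $x_h\ge1$.

Using $\log(1+y)\ge y/2$ on $[0,1]$ and $\log(1+y)\ge2y$ on $[-1/2,0]$,
$$\log Z\ge\frac{3H}{4}\cdot\frac1{8R}-\frac{H}{16}\cdot\frac1{2R}=2.$$
Outside the two events already bounded, every episode therefore starts with success probability below $e^{-H/16}$. The probability of any success is at most
$$2He^{-H/128}+e^{-2}+Te^{-H/16},$$
which is below $1/4$ for large $H$. ∎
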